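\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{subthm}{Theorem}
\renewcommand{\thesubthm}{2.\Alph{subthm}}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sig}{\hat{\Sigma}}
\newcommand{\ML}{\mathfrak{M}^{\Sig}_n}
\newcommand{\ME}{\mathfrak{M}^{2}_n}

\title{How Little is Needed to Bound the Risk of Pairwise Comparisons?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Balakrishnan, Bradley, Parekh, Ramchandran and Wainwright showed that $n$ pairwise comparisons of $d$ items yield a minimax error of order $d\sigma^2/n$ in the squared Laplacian semi-norm, under the Thurstone, Bradley--Terry--Luce (BTL) and paired linear models. We give a short, self-contained proof that treats the three models together. The lower bound perturbs each item separately and counts every comparison at its two endpoints. It needs no packing, no change of basis and no inequality of Fano or van Trees type, and it applies at every sample size. The upper bound is a variance calculation. Every constant in the original bounds is improved, except for one that is false as printed. For that one we give the exact value.
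\end{abstract}

\section{Introduction}

A person who evaluates a collection of items can be asked to score them one at a time, or to compare them in pairs. Shah et al.~\cite{shah14} proposed to choose between these formats by comparing their minimax risks. Their main result, Theorem~2 of that paper, determines the order of the risk for an arbitrary connected design of comparisons. Their comparison with scoring follows from it.

The proof in~\cite{shah14} has many ingredients. The lower bound takes a Gilbert--Varshamov code, maps it through the eigenbasis of the graph Laplacian, bounds a Kullback--Leibler divergence for each model, and applies Fano's inequality. The upper bound invokes a tail inequality for quadratic forms of sub-Gaussian vectors and integrates it.

This paper shows that calculus and the Cauchy--Schwarz inequality suffice. The main observation is that the loss is already a sum over comparisons, so there is no need to diagonalize it. If item $j$ takes part in $n_j$ comparisons, its quality remains uncertain by about $\sigma/\sqrt{n_j}$. This uncertainty enters the loss $n_j$ times. Every item therefore costs about $\sigma^2$, whatever the graph.

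Section~\ref{sec:even} states the result for evenly budgeted measurements. Section~\ref{sec:general} states the general theorem and discusses earlier work. The Appendix contains the complete proofs. Theorems are numbered as in~\cite{shah14}.

\section{Cardinal and Ordinal Schemes under an Even Budget}\label{sec:even}

There are $d\ge2$ items with unknown qualities $w^*\in\R^d$. The $i$th comparison is described by a fixed vector $x_i=e_j-e_k$, where $j\ne k$ are the items compared. The ordinal and cardinal observations are, for $i\in[n]$,
\begin{align}
y_i&=\mathrm{sign}(x_i^Tw^*+\sigma\xi_i), \tag{\textsc{Thurstone}}\\
y_i&=u_i^Tw^*+\sigma_c\,\xi_i. \tag{\textsc{Cardinal}}
\end{align}
Here the $\xi_i$ are independent standard Gaussians, the $u_i$ are coordinate vectors, and the noise levels are known. In the cardinal model $w^*$ ranges over $\R^d$. In the ordinal model it ranges over
\[
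\W=\{w\in\R^d:\ \one^Tw=0,\ \|w\|_\infty\le B\}
\]
for a known $B>0$. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and set
\[
\kappa=\Phi(2B/\sigma)\bigl(1-\Phi(2B/\sigma)\bigr)\le\tfrac14,
\qquad
\ME=\inf_{\hat w}\sup_{w^*}\E\|\hat w-w^*\|_2^2 .
\]

\begin{theorem}\label{thm:even}
If every item is scored equally often, then $\ME(\textsc{Cardinal})/d=d\sigma_c^2/n$. If every pair is compared equally often and $n\ge2d\sigma^2/B^2$, then
\[
\frac1{8e}\,\frac{d\sigma^2}{n}\ \le\ \frac{\ME(\textsc{Thurstone})}{d}\ \le\ \frac1{2\kappa^2}\,\frac{d\sigma^2}{n}.
\]
\end{theorem}

The corresponding constants in~\cite{shah14} are $0.0008\kappa$ and $5/\kappa^2$, for sufficiently large $n$.

\section{General Bounds and the Role of the Degrees}\label{sec:general}

We now allow an arbitrary design and add two further models with independent observations:
\begin{align}
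y_i&=x_i^Tw^*+\sigma\xi_i, \tag{\textsc{Paired Linear}}\\
\mathbb{P}(y_i=\pm1)&=\bigl(1+\exp(\mp x_i^Tw^*/\sigma)\bigr)^{-1}. \tag{\textsc{BTL}}
\end{align}
The parameter set is again $\W$. As in~\cite{shah14}, the linear model carries no bound on $\|w^*\|_\infty$, so there $B=\infty$.

Let $X$ be the matrix with rows $x_i^T$. Then $L=X^TX$ is the Laplacian of the comparison graph, and the degree $n_j=L_{jj}$ counts the comparisons that involve item $j$. The graph is assumed connected, so $X$ has rank $d-1$. Put $\Sig=L/n$ and let $\dagger$ denote the pseudoinverse. The minimax risk in the squared $\Sig$ semi-norm is
\[
\ML=\inf_{\hat w}\sup_{w^*\in\W}\ \frac1n\,\E\|X(\hat w-w^*)\|_2^2 .
\]
The following statements have the hypotheses of~\cite[Theorem~2]{shah14}, including $d>9$.

\stepcounter{theorem}
\begin{subthm}[Paired Linear]\label{thm:lin}
The minimax risk is $\ML=(d-1)\sigma^2/n$.
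\end{subthm}

\begin{subthm}[Thurstone]\label{thm:thu}
If $n\ge\kappa\sigma^2\tr(\Sig^\dagger)/(0.035B^2)$, then
\[
0.73\,\kappa\,\frac{d\sigma^2}{n}\ \le\ \ML\ \le\ \frac1{\kappa^2}\,\frac{d\sigma^2}{n}.
\]
\end{subthm}

\begin{subthm}[BTL]\label{thm:btl}
If $n\ge0.04467\,\sigma^2\tr(\Sig^\dagger)/B^2$, then
\[
0.0018\,\frac{d\sigma^2}{n}\ \le\ \ML\ \le\ \bigl(e^{B/\sigma}+e^{-B/\sigma}\bigr)^4\,\frac{d\sigma^2}{n}.
\]
\end{subthm}

All three upper bounds hold for the maximum likelihood estimator (MLE) over $\W$. The lower and upper numerical constants in~\cite{shah14} are $0.0008$ and $5$ for Thurstone, and $0.001$ and $1.37$ for BTL, so those statements follow. For the linear model, that paper places the risk between $0.00013\,d\sigma^2/n$ and $0.68\,d\sigma^2/n$. The lower bound follows from Theorem~\ref{thm:lin}. \emph{The upper constant $0.68$ is incorrect}, since the exact risk is at least $0.9\,d\sigma^2/n$. The smallest constant valid for all $d$ is $1$.

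\medskip\noindent\textbf{Proof Sketch:}
Take $\sigma=1$. The model enters through a single fact: the negative log-likelihood of one observation has second derivative between $\gamma$ and $1$ on the relevant interval. For general $\sigma$, the values are
\[
\gamma=1\ \ (\textsc{Paired Linear}),\qquad
\gamma=\kappa\ \ (\textsc{Thurstone}),\qquad
\gamma=\bigl(e^{B/\sigma}+e^{-B/\sigma}\bigr)^{-2}\ \ (\textsc{BTL}).
\]
From this fact we obtain, for every connected design,
\begin{equation}\label{eq:main}
\frac1{2e}\sum_{j=1}^d\min\Bigl\{\sigma^2,\frac{B^2n_j}{4}\Bigr\}\ \le\ n\,\ML\ \le\ \frac{(d-1)\sigma^2}{\gamma^2}.
\end{equation}
\textbf{Lower bound:} Give each item a random sign. The upper curvature bound shows that one sign is hard to detect, so every comparison involving that item incurs an error. Sum these errors.

\noindent\textbf{Upper bound:} By the lower curvature bound, the error of the MLE is controlled by the projection of the score vector onto the range of $X$. This projection has mean square at most $d-1$. \qed

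\medskip
The journal version~\cite{shah16} of the original paper covers strongly log-concave links and states tail bounds, which we do not pursue. Its proof again uses packings and Fano's inequality. A second line of work uses Bayesian Cram\'er--Rao inequalities. Hajek, Oh and Xu~\cite{hox} apply the van Trees inequality to obtain a lower bound in terms of the degrees for the Euclidean loss, which separates over items. Theirs is the closest precedent for our lower bound. Lee and Courtade~\cite{lc1} combine a product prior in the singular basis of the design with a mutual information inequality for log-concave priors, and they go on to treat prediction error~\cite{lc2} and pairwise comparisons~\cite{lc3}. Li and Xu~\cite{lixu} give lower bounds for BTL models with features.

Two devices in our lower bound are classical. Averaging over a cube of signs is due to Assouad~\cite{assouad}, and Hendrickx et al.~\cite{hos} use an argument of this kind on comparison graphs for a different loss. Comparing two densities through $\int\sqrt{pq}$ is Le Cam's method~\cite{lecam}. We prove what we need of both in a few lines. The step we have not found elsewhere is to apply them to each comparison separately, with one sign per item scaled by its degree. This removes the eigenbasis and makes the constraint $\|w\|_\infty\le B$ immediate.

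We claim no new method for the upper bound. It combines the convexity step of~\cite{shah14} with the second-moment approach of Rigollet~\cite[Theorem~3.3]{rigollet}, who works with canonical exponential families under similar curvature conditions. The Thurstone link is not canonical, and its curvature bounds are inequalities for Mills' ratio of a classical kind~\cite{sampford}. We prove them directly.\footnote{The proof in~\cite{shah14} bounds this curvature below by $4/\pi-1$ for all $B$. That step fails for large $B/\sigma$, because $(-\log\Phi)''(t)\to0$ as $t\to\infty$. Lemma~\ref{lem:curv} takes its place.}

Inequality~\eqref{eq:main} also gives more than Theorem~2. Since $n_j\ge1$, for fixed $B/\sigma$ the risk has order $d\sigma^2/n$ on \emph{every} connected graph, with no condition on $n$. For example, a path with $k$ comparisons per edge has $\tr(L^\dagger)=(d^2-1)/(6k)$. The trace hypotheses then require $k$ to be at least of order $d^2$, whereas~\eqref{eq:main} gives the rate at $k=1$.

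\section{Conclusion}

The minimax rate for pairwise comparisons in the Laplacian semi-norm follows from a two-sided curvature bound and two counts: the degrees for the lower bound, and the rank for the upper bound. The spectrum appears only in translating the original sample size condition. The dependence on $B/\sigma$ when this ratio is large is not determined by~\eqref{eq:main}, and would require a finer argument.

\appendix
\section{Proofs}

Dividing $w^*$, $B$ and any real-valued observations by the noise level reduces every statement to the case of unit noise, which we now assume. Let $e^{-\ell_y(t)}$ be the density of one observation $y$ when $x_i^Tw=t$. In the two binary models, densities are probability mass functions and integrals over the data are sums. We use one lemma, proved at the end.

\begin{lemma}\label{lem:curv}
In each of the three comparison models, $\gamma\le\ell_y''(t)\le1$ for all $y$ and all $|t|\le2B$.
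\end{lemma}

\noindent\textbf{Proof of inequality~\eqref{eq:main}:}

\noindent\textbf{Lower Bound:}
Let $a_j=\min\{n_j^{-1/2},B/2\}$. For $\epsilon\in\{-1,1\}^d$, let $w^\epsilon$ be the vector $(\epsilon_1a_1,\dots,\epsilon_da_d)$ with its mean subtracted from every entry. Then $w^\epsilon\in\W$, and the centering does not affect differences of entries. Fix an estimator $\hat w$, and let
\[
R_i=2^{-d}\sum_\epsilon\E_{w^\epsilon}\bigl[(x_i^T(\hat w-w^\epsilon))^2\bigr]
\]
be its average error on comparison $i$. We claim that
\begin{equation}\label{eq:edge}
R_i\ge a_j^2/e\qquad\text{whenever comparison $i$ involves item $j$.}
\end{equation}
Each comparison involves two items, and item $j$ occurs in $n_j$ comparisons. Summing~\eqref{eq:edge} therefore gives the required bound:
\[
\sup_{w\in\W}\E_w\|X(\hat w-w)\|_2^2\ \ge\ \sum_{i=1}^nR_i\ \ge\ \frac1{2e}\sum_{j=1}^dn_ja_j^2 .
\]

To prove~\eqref{eq:edge}, group the sign vectors into pairs $\epsilon,\epsilon'$ that differ only in coordinate $j$. Let $p$, $q$ and $r$ be the densities of the data under $w^\epsilon$, $w^{\epsilon'}$ and their midpoint. These products differ only in the $n_j$ factors involving item $j$. For each such factor, Lemma~\ref{lem:curv} gives $\ell_y(t+a_j)+\ell_y(t-a_j)\le2\ell_y(t)+a_j^2$, where $t$ is the argument at the midpoint. Hence, pointwise,
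\[
pq\ \ge\ e^{-n_ja_j^2}\,r^2\ \ge\ r^2/e .
\]
The errors $U=x_i^T(\hat w-w^\epsilon)$ and $V=x_i^T(\hat w-w^{\epsilon'})$ satisfy $|U-V|=2a_j$ for all data. Since $p$, $q$ and $r$ integrate to one, Cauchy--Schwarz yields
\[
\frac{2a_j}{\sqrt e}\ \le\ \int(|U|+|V|)\sqrt{pq}\ \le\ \Bigl(\int U^2p\Bigr)^{1/2}+\Bigl(\int V^2q\Bigr)^{1/2}.
\]
Thus $\frac12\bigl(\int U^2p+\int V^2q\bigr)\ge a_j^2/e$, and averaging over the pairs proves~\eqref{eq:edge}.

\smallskip\noindent\textbf{Upper Bound:}
Let $\hat w$ minimize $\sum_i\ell_{y_i}(x_i^Tw)$ over the convex set $\W$. It exists by compactness in the binary models, and is the least squares solution in the linear model. Put $\Delta=\hat w-w^*$ and $s_i=\ell_{y_i}'(x_i^Tw^*)$, and let $P$ be the orthogonal projection onto the range of $X$. First-order optimality says that $\sum_i\ell_{y_i}'(x_i^T\hat w)\,x_i^T\Delta\le0$. Together with Lemma~\ref{lem:curv}, this gives
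\[
\gamma\|X\Delta\|_2^2\ \le\ \sum_i\bigl(\ell_{y_i}'(x_i^T\hat w)-s_i\bigr)\,x_i^T\Delta\ \le\ -s^TX\Delta\ \le\ \|Ps\|_2\,\|X\Delta\|_2 .
\]
Differentiating $\int e^{-\ell_y(t)}\,dy=1$ once and twice in $t$ shows that $\E s_i=0$ and $\E s_i^2=\E\,\ell_{y_i}''(x_i^Tw^*)\le1$. (The integral is a two-term sum in the binary models, and $s_i=-\xi_i$ in the linear one.) The $s_i$ are independent, so
\[
\gamma^2\,\E\|X\Delta\|_2^2\ \le\ \E\|Ps\|_2^2\ =\ \sum_iP_{ii}\,\E s_i^2\ \le\ \tr(P)\ =\ d-1 .
\]
\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lin} (Paired Linear):}
The upper bound is~\eqref{eq:main}. The exact lower constant comes from the textbook Gaussian prior. The mean $Xw^*$ ranges over the whole range of $X$. Under the prior $N(0,\tau^2P)$, its posterior covariance is $\frac{\tau^2}{1+\tau^2}P$. Hence $n\ML\ge\frac{\tau^2}{1+\tau^2}(d-1)$, and we let $\tau\to\infty$. \qed

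\medskip\noindent\textbf{Proof of Theorems~\ref{thm:thu} (Thurstone) and~\ref{thm:btl} (BTL):}
The upper bounds follow from~\eqref{eq:main}. Since $\Sig^\dagger=nL^\dagger$, the hypothesis reads $B^2\ge c\,\tr(L^\dagger)$, with $c=\kappa/0.035$ and $c=0.04467$ respectively. Following Fiedler~\cite{fiedler}, test $L$ on the vector $v=e_j-\one/d$, which is orthogonal to $\one$. With $\lambda_2$ the least nonzero eigenvalue of $L$,
\[
n_j=v^TLv\ \ge\ (1-1/d)\,\lambda_2\ \ge\ 0.9/\tr(L^\dagger).
\]
Each summand in~\eqref{eq:main} is therefore at least $\min\{1,0.225c\}$. This is at least $4\kappa$ for Thurstone and at least $0.01$ for BTL. Finally, $4/(2e)>0.73$ and $0.01/(2e)>0.0018$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:even}:}
The cardinal model is a Gaussian linear model whose design $X$ has rank $d$ and satisfies $\|X\Delta\|_2^2=(n/d)\|\Delta\|_2^2$. Least squares and the Gaussian prior, as in Theorem~\ref{thm:lin}, give $(n/d)\,\ME=d$.

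In the ordinal case we may restrict to centered estimators, because centering increases neither loss. For the even design, $\frac1n\|X\Delta\|_2^2=\frac2{d-1}\|\Delta\|_2^2$ whenever $\one^T\Delta=0$. Hence $\ME/d=\frac{d-1}{2d}\,\ML$, and the factor $\frac{d-1}{2d}$ lies in $[\frac14,\frac12]$. Also $n_j=2n/d\ge4/B^2$, so~\eqref{eq:main} gives $d/(2e)\le n\ML\le d/\kappa^2$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:curv}:}
In the linear model $\ell_y''=1$, and in the BTL model $\ell_y''(t)=(e^{t/2}+e^{-t/2})^{-2}$, so both cases are immediate. In the Thurstone model $\ell_y(t)=\psi(yt)$ with $\psi=-\log\Phi$. Write
\[
\Phi(t)=e^{-t^2/2}\,G(t),\qquad G(t)=\int_0^\infty e^{tz}\phi(z)\,dz .
\]
Cauchy--Schwarz gives $(G')^2\le GG''$, so $\psi''=1-(\log G)''\le1$. In the other direction,
\[
\phi(t)+t\,\Phi(t)=\int_{-\infty}^t\Phi\ \ge\ \int_{-\infty}^t\Phi\,\frac{\phi}{\phi(0)}=\frac{\Phi(t)^2}{2\phi(0)} .
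\]
Since $G(-|t|)\le\frac12$, we conclude that for $|t|\le2B$,
\[
\psi''(t)=\frac{\phi(t)\bigl(\phi(t)+t\,\Phi(t)\bigr)}{\Phi(t)^2}\ \ge\ \frac12e^{-t^2/2}\ \ge\ \Phi(-|t|)\ \ge\ \Phi(-2B)\ \ge\ \kappa .
\]
\qed

\end{document}
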